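# Asymptotically Optimal Sensor Scheduling Against Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Robust Sequential submodular Maximization (RSM) problem of Tzoumas, Jadbabaie and Pappas, a defender activates $\alpha$ sensors at every step, and an adaptive attacker silences $\beta$ of them. Their a priori guarantees depend on curvature and vanish as the plant is sampled faster. We show that in this regime the game can be solved. Take any linear time-invariant plant, stable or not, any $\beta<\alpha$, and any linear sensors of which more than $\beta$ see the process noise. As the sampling period tends to zero, an efficient index policy secures a $1-o(1)$ fraction of the value of the log-determinant game. We find that value to leading order, and show that an attacker with a fixed blacklist is asymptotically optimal. The proof rests on a non-asymptotic theorem for stationary processes with totally ordered spectra. There the long-run ratio is at least $1-\sqrt v$, where $v$ measures the information available per step, whatever the dimension and the number of failures. We also solve the fast-sampling game for the Kalman filtering error, which is not submodular, under isotropic process noise.

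## I. Introduction

Tzoumas, Jadbabaie and Pappas [1] introduced RSM to protect resource-limited estimation from denial-of-service attacks. They studied two applications.

- *Sensor scheduling for navigation.* A vehicle can process few measurements per step. It wants a small log-determinant for the error covariance of its trajectory.
- *Target tracking.* A network can power few sensors per step. It wants a small Kalman filtering error.

Formally, let $x_t\in\mathbb R^n$ be a Gaussian process. Sensor $i\in\mathcal V=\{1,\dots,p\}$ reads $y_{i,t}=C_ix_t+\nu_{i,t}$, with independent standard Gaussian noises. If the sensors $\mathcal R_t$ report at step $t$, the payoff is

$$f(\mathcal R_{1:T})=\log\det \operatorname{Cov}\big(y_{i,t}: i\in\mathcal R_t,\ t\le T\big).$$

This is twice the mutual information between the readings and the trajectory. It is the first objective of [1], normalized so that $f(\emptyset)=0$. For $0\le\beta<\alpha\le p$, the problem is

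$$f^\star=\max_{\mathcal A_1}\min_{\mathcal B_1}\cdots\max_{\mathcal A_T}\min_{\mathcal B_T} f(\mathcal A_1\setminus\mathcal B_1,\dots,\mathcal A_T\setminus\mathcal B_T),\tag{1}$$

where $\mathcal B_t\subseteq\mathcal A_t\subseteq\mathcal V$, $|\mathcal A_t|=\alpha$ and $|\mathcal B_t|\le\beta$.

The algorithm RAM of [1] secures $(1-\kappa_f)^4f^\star$, where $\kappa_f$ is the curvature. Fast sampling makes each reading nearly redundant, so $\kappa_f$ approaches $1$. RAM itself can then be arbitrarily far from optimal (Section IV-A).

**Related work in combinatorial optimization.** Without failures, monotone submodular objectives admit the ratio $1/2$ by the greedy algorithm [2] and $1-1/e$ by the continuous greedy algorithm [3]. The latter is best possible [4]. Constant ratios for one step and few failures appear in [5], [6]. Ratios near $1$ therefore require structure beyond submodularity.

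**Related work in control.** Greedy scheduling for $f$ without failures is analyzed in [7]. Sensor selection and sensor attack for Kalman filtering are both hard to approximate [8]. The closest positive result is due to Le Ny, Feron and Dahleh [9]. For independent plants and no attacker, they show that fast open-loop switching attains a convex bound. With an attacker, the defender does not control which readings arrive, and the corresponding bound is NP-hard to compute (Proposition 2). We know of no earlier efficient policy that approaches the value of (1) without assuming small curvature.

**Contributions.**

- *Near-optimality with no dependence on size.* For ordered spectra, the loss of our policy does not depend on curvature, $n$, $p$, $\alpha$ or $\beta$ (Theorem 1). The result extends to matroid constraints, a direction proposed in [1].
- *Solution for linear plants.* Under fast sampling we give the value of (1) and optimal strategies for both players, to leading order (Theorem 2).
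- *Filtering error.* We do the same for the second objective of [1], under isotropic process noise (Theorem 3).

The algorithm borrows three ideas. Playing a linear game in a well-chosen direction is Blackwell's approachability method [10], [11]. Auxiliary variables that stand in for the delivered service come from network optimization [12]. Barriers that maintain a matrix inequality come from spectral sparsification [13]; see [14] for online allocation over the semidefinite cone. The scalar flat-spectrum case of Lemma 2 is known from fading channels [15].

**Organization of the rest of the paper.** Section II gives the algorithm, Section III its guarantee, and Section IV the two applications. Section V concludes. The proofs are in the appendices.

## II. An Adaptive Algorithm: VIS

Write $M_i=C_i^\top C_i$, $M(\mathcal R)=\sum_{i\in\mathcal R}M_i$ and $M(\lambda)=\sum_i\lambda_iM_i$. Let $\langle X,Y\rangle=\operatorname{tr}XY$.

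In Sections II and III, $x$ is stationary with a bounded spectral density $S(\omega)$, and $\Sigma_T=\operatorname{Cov}(x_{1:T})\succ0$ for every $T$. An unadorned $\int$ is the mean over $\omega\in[-\pi,\pi]$. Receiving the information matrix $N\succeq0$ at every step gives the rate

$$\varphi(N)=\int\log\det\big(I+S(\omega)N\big).$$

This function is smooth, concave and non-decreasing, and $\varphi(0)=0$.

### A. Intuitive description

The *Virtual Information Scheduler* (VIS) credits itself at each step with a matrix $N_t$, which it values at $\varphi(N_t)$. An auxiliary Kalman filter keeps the account. Its input is the information actually received minus the credit, and may be indefinite.

The auxiliary covariance grows in the directions where the attacker has withheld information. This raises the priority of the sensors that see those directions.

### B. Step-by-step description

**Algorithm 1 (VIS).** Fix $\varepsilon\in(0,1)$ and let $c=(1-\varepsilon)/\varepsilon$. For $t=1,\dots,T$:

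1. Let $P_t$ be the $t$-th diagonal block of $K_{t-1}^{-1}$, where
$$K_{t-1}=\Sigma_T^{-1}+\operatorname{diag}(D_1,\dots,D_{t-1},0,\dots,0).$$
2. Let $N_t$ maximize $(1-\varepsilon)\varphi(N)+\varepsilon\log\det(P_t^{-1}-cN)$ over $0\preceq N\prec P_t^{-1}/c$.
3. Set $X_t=(P_t^{-1}-cN_t)^{-1}$.
4. Activate the set $\mathcal A_t$ of the $\alpha$ sensors with the largest indices $\langle X_t,M_i\rangle$.
5. Observe the survivors $\mathcal R_t$, and set $D_t=M(\mathcal R_t)/\varepsilon-cN_t$.

Lemma 3 shows that every step is well defined. The algorithm does not use $\beta$.

### C. Running time

**Proposition 1.** *The choices of VIS do not depend on $T$. Each step needs the matrix $P_t$, one concave maximization over $n\times n$ matrices, $p$ inner products and a sort. For a state-space model, $P_t$ comes from one Riccati update. If $S(\omega)=s(\omega)I$, the maximization splits into $n$ scalar problems.*

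Line 2 need not be solved exactly. If inequality (4) below holds up to an additive error $\eta$ for all $0\preceq N\preceq M(\mathcal V)$, the guarantee drops by at most $\eta$ per step.

## III. Suboptimality Guarantees

### A. Ordered spectra and blacklist attacks

**Definition 1.** The spectrum is *ordered* if, for all $\omega,\omega'$, either $S(\omega)\preceq S(\omega')$ or $S(\omega')\preceq S(\omega)$.

Every separable model $S(\omega)=s(\omega)W$ is ordered, whatever its temporal spectrum $s$. So is every low-pass model, meaning that $S$ is a non-increasing function of $|\omega|$. Low-pass models are closed under linear maps and independent sums. They include sampled reversible linear diffusions, such as damped heat and consensus dynamics.

**Definition 2.** Let $|\mathcal B|=\beta$. The *blacklist attack* $\mathcal B$ removes the members of $\mathcal B$ from $\mathcal A_t$, and then removes arbitrary sensors until $\beta$ are gone.

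Under this attack, the indicator vector of the survivors lies in

$$\mathcal P(\mathcal B)=\Big\{\lambda\in[0,1]^p:\ \lambda_i=0\text{ on }\mathcal B,\ \textstyle\sum_i\lambda_i=\alpha-\beta\Big\}.$$

Define

$$v(\mathcal B)=\max_{\lambda\in\mathcal P(\mathcal B)}\varphi(M(\lambda)),\qquad v=\min_{|\mathcal B|=\beta}v(\mathcal B).$$

The effective number of degrees of freedom per step is

$$\delta(N)=\langle\nabla\varphi(N),N\rangle=\int\operatorname{tr}\big[SN(I+SN)^{-1}\big].$$

Concavity gives $\delta(N)\le\varphi(N)$. Let $d$ be the maximum of $\delta(M(\lambda))$ over $\lambda\in[0,1]^p$ with $\sum_i\lambda_i\le\alpha-\beta$.

Finally, let $b_T$ be twice the mutual information between the readings of all sensors at times $1,\dots,T$ and their readings at all other integer times.

### B. A priori suboptimality bounds

**Theorem 1.** *Suppose that $S$ is ordered and $\min\{v,d\}\le\varepsilon^2$. For every $T$ and every attack, VIS obtains*

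$$f(\mathcal R_{1:T})\ge(1-\varepsilon)\,Tv.$$

*Conversely, one blacklist attack holds every policy to at most $Tv+b_T$. Hence*

$$(1-\varepsilon)Tv\le f^\star\le Tv+b_T.$$

*Always $b_T=o(T)$. If $x$ is a linear output of an $m$-dimensional stationary Gauss–Markov chain, then*

$$b_T\le 2m\log\big(1+T\langle\Sigma_1,M(\mathcal V)\rangle\big).$$

Any upper bound on $v$ or $d$ below $1$ suffices to choose $\varepsilon$. For example, if $S$ vanishes outside a fraction $b$ of the frequencies, then $d\le nb$. The long-run ratio is then at least $1-\sqrt{nb}$ for all sensors and all signal-to-noise ratios.

**Remark 1 (Matroid constraints).** Suppose $\mathcal A_t$ must be a basis of a matroid of rank $\alpha$. Use the greedy basis in line 4. Let $\mathcal B$ range over independent sets of size $\beta$, and let $\mathcal P(\mathcal B)$ be the base polytope of the contraction by $\mathcal B$.

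The last $\alpha-\beta$ greedy elements form a maximum-weight basis of the contraction by the first $\beta$, so Lemma 1 still holds. Every basis contains a basis of the contraction, so the attacker can still keep the survivors in $\mathcal P(\mathcal B)$. Theorems 1 and 3 use nothing else about the constraint, and remain valid.

### C. Necessity of the hypotheses

**Proposition 2.**

*(a) With no bound on $\min\{v,d\}$, no fixed ratio above $1-1/e$ is attainable in polynomial time unless P = NP, even for $S=I$ and $\beta=0$.*

*(b) Without ordering, $v$ can exceed the long-run value per step by a factor arbitrarily close to $n$, even when $d$ is arbitrarily small.*

*(c) Computing $v$ is NP-hard, even for ordered spectra with arbitrarily small $d$.*

Thus VIS plays nearly optimally without finding the value or the best blacklist.

## IV. Applications

We now drop stationarity and ordering. Consider the plant

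$$dz=Az\,d\tau+E\,dw,\qquad x_t=z(th),\tag{2}$$

where $w$ is a standard Brownian motion and $z(0)$ is an independent Gaussian vector. The matrix $A$ is arbitrary. The plant, the sensors, $\alpha$ and $\beta$ are fixed, and the sampling period $h$ tends to $0$. Implied constants may depend on the fixed data, but not on $T$ or on the players' moves.

### A. Sensor scheduling for autonomous navigation

The *relative degree* $r_i$ of sensor $i$ is the least $j\ge1$ with $C_iA^{j-1}E\ne0$. Let $r$ be the $(\beta+1)$-th smallest of the $r_i$. We assume $r<\infty$, which says that more than $\beta$ sensors see the process noise.

Let $\mathcal L=\{i:r_i<r\}$, so that $|\mathcal L|\le\beta$. For $i\notin\mathcal L$ put $G_i=C_iA^{r-1}E$. Define

$$\Theta=\min_{\substack{\mathcal B\supseteq\mathcal L\\|\mathcal B|=\beta}}\ \max_{\lambda\in\mathcal P(\mathcal B)}\operatorname{tr}\Big[\Big(\sum_{i\notin\mathcal L}\lambda_iG_i^\top G_i\Big)^{1/(2r)}\Big]>0,\qquad \Lambda=\frac{T\,h^{1-1/(2r)}}{\sin(\pi/(2r))}.$$

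The policy uses a surrogate model. Let $\xi$ be the stationary solution of $(\frac{d}{d\tau}+1)^r\xi=\dot w$, sampled with period $h$, and let sensor $i\notin\mathcal L$ read $G_i\xi$ plus noise. Its spectrum is a scalar function times $I$, so it is ordered. Write $\varphi_h$ for its rate function.

**Policy.** Always activate $\mathcal L$. Choose the other $\alpha-|\mathcal L|$ sensors by running VIS on the surrogate, with $\varepsilon^2=\varphi_h\big(\sum_{i\notin\mathcal L}G_i^\top G_i\big)$.

**Theorem 2.** *As $h\to0$, uniformly over $T\ge1/h$,*

$$f^\star=(1+o(1))\,\Theta\Lambda .$$

*The policy obtains at least $(1-o(1))\Theta\Lambda$ against every attack. A blacklist attaining $\Theta$ holds every policy to at most $(1+o(1))\Theta\Lambda$.*

This covers the continuous-time form of the double integrator in [1], with arbitrary linear sensors.

**Comparison with RAM.** Let $\alpha=2$ and $\beta=1$. Take the stationary plant

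$$dz_1=-\tfrac{\sigma^2}{4}z_1\,d\tau+\sigma\,dw_1,\qquad dz_2=-\tfrac12z_2\,d\tau+dw_2 .$$

Sensor 1 reads $z_1$, which has variance $2$. Sensors 2 and 3 read $z_2$, which has variance $1$.

RAM always activates the best single sensor, namely sensor 1, so the attacker can leave only that sensor. By Theorem 2 for one sensor, this yields $(\sigma+o(1))T\sqrt h$. Activating $\{2,3\}$ secures $(1-o(1))T\sqrt h$. The limiting ratio of RAM is therefore at most $\sigma$, which can be arbitrarily small.

### B. Target tracking with wireless sensor networks

Let the cost be the long-run average of $\operatorname{tr}\Sigma_{t|t}$, where $\Sigma_{t|t}$ is the Kalman filter's error covariance. As in [1], take isotropic process noise, $E=I$. After a change of coordinates, this covers any invertible $E$ with the error weighted by $(EE^\top)^{-1}$.

Define

$$\Gamma=\max_{|\mathcal B|=\beta}\ \min_{\lambda\in\mathcal P(\mathcal B)}\operatorname{tr}\big[M(\lambda)^{-1/2}\big].$$

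It is finite exactly when every $p-\beta$ sensors together have rank $n$.

**Policy.** Activate the $\alpha$ sensors with the largest indices $\langle\Sigma_{t|t-1}^3,M_i\rangle$.

For independent scalar random walks with unit noise and no failures, this ranking agrees with the cubic Whittle index in [9].

**Theorem 3.** *Let $E=I$ and $\Gamma<\infty$. Against every attack, this policy satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{tr}\Sigma_{t|t}\le\big(1+O(\sqrt h)\big)\Gamma\sqrt h .$$

*Against a blacklist attaining $\Gamma$, the corresponding $\liminf$ is at least $(1-O(\sqrt h))\Gamma\sqrt h$ for every policy.*

## V. Conclusion

Under fast sampling, both applications of [1] reduce to a one-shot problem: delete $\beta$ sensors, then solve a convex design problem on the rest. A ranking rule attains the resulting value without solving that problem.

The results assume time-invariant sensors and budgets, and the convergence in Theorems 2 and 3 depends on the plant. We leave open arbitrary weights on the filtering error, and whether the loss $\sqrt{\min\{v,d\}}$ in Theorem 1 can be made linear.

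## Appendix A: Preliminary lemmas

For symmetric blocks $Z_t$ with $\Sigma_T^{-1}+\operatorname{diag}(Z_{1:T})\succ0$, let

$$F(Z_{1:T})=\log\det\big(\Sigma_T^{-1}+\operatorname{diag}(Z_{1:T})\big)+\log\det\Sigma_T .$$

The function $F$ is concave, and $f(\mathcal R_{1:T})=F(M(\mathcal R_1),\dots,M(\mathcal R_T))$.

**Lemma 1 (Ranking).** *Let $X\succeq0$. Let $\mathcal A$ be the $\alpha$ sensors with the largest $\langle X,M_i\rangle$, and let $\hat{\mathcal B}$ be the first $\beta$ of them. If $|\mathcal B|\le\beta$ and $\lambda\in\mathcal P(\hat{\mathcal B})$, then*

$$\langle X,M(\mathcal A\setminus\mathcal B)\rangle\ge\langle X,M(\lambda)\rangle.$$

*Proof.* The indices are nonnegative. The sum of those ranked $\beta+1,\dots,\alpha$ lies between the two sides. ∎

**Lemma 2 (Time variation does not reduce information).** *If $S$ is ordered, then $F(N_{1:T})\ge\sum_t\varphi(N_t)$ for all $N_1,\dots,N_T\succeq0$.*

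*Proof.* Put $U=\operatorname{diag}(N_t^{1/2})$, so that $F(N_{1:T})=\log\det(I+U\Sigma_TU)$. Put $\ell_t(Q)=\log\det(I+N_t^{1/2}QN_t^{1/2})$.

First let $S$ take finitely many distinct values $S_1\preceq\dots\preceq S_k$. Set $S_0=0$ and $\Delta_j=S_j-S_{j-1}$. Let $\Pi_j$ be the $T\times T$ Toeplitz matrix whose symbol is the indicator of $\{\omega:S(\omega)\succeq S_j\}$. Then

$$\Sigma_T=\sum_j\Pi_j\otimes\Delta_j,\qquad 0\preceq\Pi_j\preceq I.$$

Every diagonal entry of $\Pi_j$ equals the normalized measure $\mu_j$ of that set.

For $\theta\in[0,1]$, define

$$\Sigma(\theta)=\sum_{i<j}\Pi_i\otimes\Delta_i+\theta\,\Pi_j\otimes\Delta_j\ \preceq\ I\otimes(S_{j-1}+\theta\Delta_j).$$

We have

$$\frac{d}{d\theta}\log\det(I+U\Sigma(\theta)U)=\big\langle(I+U\Sigma(\theta)U)^{-1},\,U(\Pi_j\otimes\Delta_j)U\big\rangle .$$

The second argument is positive semidefinite, so replacing $\Sigma(\theta)$ by its upper bound can only decrease the right side. The inverse then becomes block diagonal, and only the diagonal of $\Pi_j$ contributes. The derivative is therefore at least

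$$\mu_j\sum_t\frac{d}{d\theta}\ell_t(S_{j-1}+\theta\Delta_j).$$

Integrating over $\theta$ and summing over $j$ gives

$$F(N_{1:T})\ge\sum_t\sum_j\mu_j\big[\ell_t(S_j)-\ell_t(S_{j-1})\big]=\sum_t\int\ell_t(S(\omega))=\sum_t\varphi(N_t).$$

For a general ordered spectrum, $\|S(\omega)-S(\omega')\|\le|\operatorname{tr}S(\omega)-\operatorname{tr}S(\omega')|$. Group the frequencies by short intervals of $\operatorname{tr}S$, and keep one value of $S$ per group. This approximates $S$ uniformly by ordered spectra with finitely many values. Both sides pass to the limit. ∎

**Lemma 3 (One step of VIS).** *Whatever is removed, $K_t\succ0$ for all $t$. Let $s_t=\langle X_t,M(\mathcal R_t)\rangle$. Suppose $N^\circ\succeq0$ satisfies $\langle X_t,N^\circ\rangle\le s_t$, and $\delta(\theta N^\circ)\le\varepsilon^2$ for all $\theta\in[0,1]$. Then*

$$(1-\varepsilon)\varphi(N_t)+\varepsilon\log\frac{\det K_t}{\det K_{t-1}}\ \ge\ (1-\varepsilon)\varphi(N^\circ).\tag{3}$$

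*Proof.* Assume $K_{t-1}\succ0$. The domain in line 2 is bounded. Its objective is strictly concave and tends to $-\infty$ as $P_t^{-1}-cN$ becomes singular. So $N_t$ exists and is unique.

Since $\varepsilon c=1-\varepsilon$, first-order optimality gives $\langle\nabla\varphi(N_t)-X_t,N-N_t\rangle\le0$ for all $N\succeq0$. By concavity,

$$\varphi(N_t)-\langle X_t,N_t\rangle\ge\varphi(N)-\langle X_t,N\rangle\qquad(N\succeq0).\tag{4}$$

The Schur complement of $K_{t-1}$ onto block $t$ is $P_t^{-1}=X_t^{-1}+cN_t$. That of $K_t$ is

$$P_t^{-1}+D_t=X_t^{-1}+M(\mathcal R_t)/\varepsilon\succ0.$$

Hence $K_t\succ0$, and

$$\begin{aligned}\log\frac{\det K_t}{\det K_{t-1}}&=\log\det\big(I+X_tM(\mathcal R_t)/\varepsilon\big)-\log\det(I+cX_tN_t)\\&\ge\log(1+s_t/\varepsilon)-c\langle X_t,N_t\rangle .\end{aligned}$$

Let $\gamma=\varepsilon/(\varepsilon+s_t)$ and $\theta=\min\{1,\gamma/(1-\varepsilon)\}$. Then $(1-\varepsilon)\theta s_t\le\gamma s_t=\varepsilon(1-\gamma)$. Applying (4) with $N=\theta N^\circ$, the left side of (3) is at least

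$$(1-\varepsilon)\varphi(\theta N^\circ)+\varepsilon(\gamma-1-\log\gamma).$$

Finally,

$$\varphi(N^\circ)-\varphi(\theta N^\circ)=\int_\theta^1\delta(uN^\circ)\frac{du}{u}\le\varepsilon^2\log\frac1\theta,$$

$$\gamma-1-\log\gamma=\int_\gamma^1(1-u)\frac{du}{u}\ge\varepsilon\log\frac1\theta .$$

For the last inequality, if $\theta<1$, keep only the range $\gamma\le u\le1-\varepsilon$. These bounds give (3). ∎

**Lemma 4 (Blacklists).** *For any bounded spectrum, every play against the blacklist attack $\mathcal B$ has $f(\mathcal R_{1:T})\le Tv(\mathcal B)+b_T$. Moreover, $b_T$ obeys the bounds in Theorem 1.*

*Proof.* We use two classical facts.

- If a stationary Gaussian sequence has a bounded, uniformly positive definite spectrum $\Psi$, its one-step prediction error covariance has log-determinant $\int\log\det\Psi$ [16]. Consequently, its $T$-block Toeplitz matrix has log-determinant $T\int\log\det\Psi+o(T)$.
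- Given information $N$ at all integer times, the error covariance of the Wiener smoother is $\int(I+SN)^{-1}S=\nabla\varphi(N)$.

Let $N=M(\lambda)$ attain $v(\mathcal B)$. First-order optimality gives

$$\langle\nabla\varphi(N),M(\mathcal R_t)-N\rangle\le0\quad\text{for all }t.\tag{5}$$

Let $\tilde y_{i,t}=\sqrt{\lambda_i}\,y_{i,t}+\sqrt{1-\lambda_i}\,\nu'_{i,t}$, with fresh standard noise. These readings have information matrix $N$.

Work on the window $[-J,T+J]$. Let $\tilde y_{\rm out}$ collect these readings at the times of the window outside $[1,T]$, and let $y_{\mathcal R}$ be the surviving readings. By data processing,

$$f(\mathcal R_{1:T})\le\log\det\operatorname{Cov}(y_{\mathcal R}\mid\tilde y_{\rm out})+b_T .$$

Apply the tangent inequality for $F$, on the whole window, at the constant schedule $N$. Subtracting $\log\det\operatorname{Cov}(\tilde y_{\rm out})$ from both sides gives

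$$\log\det\operatorname{Cov}(y_{\mathcal R}\mid\tilde y_{\rm out})\le\log\det\operatorname{Cov}(\tilde y_{1:T}\mid\tilde y_{\rm out})+\sum_{t=1}^T\langle Q_t^J,M(\mathcal R_t)-N\rangle,$$

where $Q_t^J=\operatorname{Cov}(x_t\mid\tilde y_{-J:T+J})$.

The first term on the right is at most $\log\det\operatorname{Cov}(\tilde y_{1:T}\mid\tilde y_{-J:0})$, which tends to $T\varphi(N)$ as $J\to\infty$. Also $Q_t^J\to\nabla\varphi(N)$. With (5), this proves the first claim.

Now let $\Psi\succeq I$ be the spectrum of all readings. Conditioned on the outside readings, the precision matrix of $y_{1:T}$ is block Toeplitz with symbol $\Psi^{-1}$. So $b_T$ is the sum of the Toeplitz log-determinants for $\Psi$ and $\Psi^{-1}$, which is $o(T)$.

In the Markov case, the inside and outside readings are independent given the states at times $1$ and $T$. Conditioning on these states leaves $\operatorname{Cov}(y_{1:T})\succeq I$. It lowers that covariance by a matrix of rank at most $2m$ and trace at most $T\langle\Sigma_1,M(\mathcal V)\rangle$. The logarithmic bound follows. ∎

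For a Gaussian vector $a$, write $\mathcal I(a)=\log\det(I+\operatorname{Cov}a)$. We use the standard inequality

$$\log\det(I+P+Q)\le\log\det(I+P)+\log\det(I+Q)\qquad(P,Q\succeq0).\tag{6}$$

**Lemma 5 (Perturbation).** *For jointly Gaussian $a,e$ and any $\theta>0$,*

$$\mathcal I(a+e)\le(1+\theta)\mathcal I(a)+(1+1/\theta)\mathcal I(e).$$

*Proof.* We have $\operatorname{Cov}(a+e)\preceq(1+\theta)\operatorname{Cov}a+(1+1/\theta)\operatorname{Cov}e$. Apply (6), and then $\log(1+ku)\le k\log(1+u)$ for $k\ge1$. ∎

**Lemma 6 (Smooth outputs).** *Let $e$ be an output of relative degree at least $q\ge1$ of a fixed system of the form (2). For small $h$ and all $T\ge1/h$,*

$$\mathcal I\big(e(h),\dots,e(Th)\big)=O\big(Th^{1-1/(2q)}\log(1/h)\big).$$

*Proof.* Let $y_t$ be $e(th)$ plus standard noise, and let $k$ be the state dimension. Cut time into blocks of $\ell=\lceil h^{1/(2q)-1}\rceil$ samples, and put $\Delta=\ell h$. There are $O(T/\ell)$ blocks. The quantity to bound is the sum, over blocks, of $\log\det\operatorname{Cov}(y_{\rm block}\mid y_{\rm past})$.

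Each $y_t$ has conditional variance $O(1)$ given the earlier blocks. For $t\le k\ell$, even its unconditional variance is $O(1)$. For $t>k\ell$, let $1,a_1,\dots,a_k$ be the coefficients of the characteristic polynomial of $e^{\Delta A}$, which are bounded. By the Cayley–Hamilton theorem, $y_t+\sum_ja_jy_{t-j\ell}$ involves only measurement noise and the process noise over a time $k\Delta$. Its variance is $O(1)$.

Within a block, the output is a free response plus a forced response. The forced response is independent of the past. Since the impulse response is $O(\tau^{q-1})$, its covariance has trace $O(\ell\Delta^{2q-1})=O(1)$.

The conditional covariance of the free response has rank at most $k$. By the conditional variance bound, its trace is $O(\ell)$. By (6), each block contributes $O(\log(1/h))$. ∎

## Appendix B: Proof of Proposition 1

The matrix $P_t$ is the covariance of $x_t$ under the prior reweighted by $\exp(-\frac12\sum_{s<t}x_s^\top D_sx_s)$. This is a proper Gaussian law by Lemma 3, and its marginal on $x_{1:t}$ does not involve $T$.

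Suppose $x_t=H\zeta_t$, where $\zeta$ has transition matrix $\Phi$ and noise covariance $W$. Then $P_t=HZ_tH^\top$, where $Z_1=\operatorname{Cov}\zeta_1$ and

$$Z_{t+1}=\Phi Z_t(I+H^\top D_tHZ_t)^{-1}\Phi^\top+W.$$

If $S=sI$, line 2 is invariant under sign changes in an eigenbasis of $P_t$. Its unique maximizer is therefore diagonal in that basis, and the objective separates. ∎

## Appendix C: Proof of Theorem 1

Fix a step with at most $\beta$ removals. Take $\hat{\mathcal B}$ from Lemma 1 with $X=X_t$, and let $\lambda$ attain $v(\hat{\mathcal B})\ge v$. Scale $M(\lambda)$ down to a matrix $N^\circ$ with $\varphi(N^\circ)=v$.

Lemma 1 gives $\langle X_t,N^\circ\rangle\le s_t$. Also $\delta(\theta N^\circ)\le\min\{v,d\}\le\varepsilon^2$ for $\theta\in[0,1]$. So the left side of (3) is at least $(1-\varepsilon)v$. In a step with more than $\beta$ removals it is still nonnegative, by taking $N^\circ=0$.

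Let $T'$ be the number of steps with at most $\beta$ removals. Since $M(\mathcal R_t)=(1-\varepsilon)N_t+\varepsilon D_t$, concavity of $F$ and Lemma 2 give

$$\begin{aligned}f(\mathcal R_{1:T})&\ge(1-\varepsilon)F(N_{1:T})+\varepsilon F(D_{1:T})\\&\ge\sum_{t=1}^T\Big[(1-\varepsilon)\varphi(N_t)+\varepsilon\log\frac{\det K_t}{\det K_{t-1}}\Big]\ \ge\ (1-\varepsilon)T'v .\end{aligned}\tag{7}$$

In game (1), $T'=T$. The converse is Lemma 4, applied to a blacklist attaining $v$. ∎

## Appendix D: Proof of Theorem 2

**The surrogate's rate.** The sampled process $\xi$ has spectrum $s_h(\omega)I$, where

$$s_h(\omega)=\sum_{j\in\mathbb Z}\frac{h^{2r-1}}{(h^2+(\omega+2\pi j)^2)^r}=\frac{h^{2r-1}}{(h^2+\omega^2)^r}+O(h^{2r-1}).$$

For bounded $\sigma\ge0$, the remainder changes $\int\log(1+\sigma s_h)$ by $o(h^{1-1/(2r)})$. In the main term, substitute $\omega=h^{1-1/(2r)}u$. The result is $h^{1-1/(2r)}$ times

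$$\frac1{2\pi}\int_{|u|\le\pi h^{1/(2r)-1}}\log\Big(1+\frac{\sigma}{(h^{1/r}+u^2)^r}\Big)du .$$

As $h\downarrow0$, this increases to $\sigma^{1/(2r)}/\sin(\pi/(2r))$. By Dini's theorem, the convergence is uniform for bounded $\sigma$. Summing over eigenvalues,

$$T\varphi_h(N)=\Lambda\big(\operatorname{tr}N^{1/(2r)}+o(1)\big)\tag{8}$$

uniformly for bounded $N\succeq0$.

In particular, $\varepsilon\to0$. The surrogate game has sensors $\mathcal V\setminus\mathcal L$ and budgets $\alpha-|\mathcal L|$ and $\beta-|\mathcal L|$. It satisfies $v\le\varepsilon^2$ and $Tv=(1+o(1))\Theta\Lambda$.

**Transfer to the plant.** Drive $z$ and $\xi$ by the same Brownian motion. For $i\notin\mathcal L$, the difference $C_iz-G_i\xi$ is an output of the joint linear system. Its transfer function is

$$C_i(sI-A)^{-1}E-G_i(s+1)^{-r}=O(s^{-r-1})\qquad(s\to\infty).$$

By Lemma 6 with $q=r+1$, all samples of all these differences together have $\mathcal I=o(\Lambda)$. The same holds for any subset of them.

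Let $f^0$ be the surrogate's objective, and fix $\theta\in(0,1)$. Uniformly over schedules that avoid $\mathcal L$, Lemma 5 gives

$$f\le(1+\theta)f^0+o(\Lambda),\qquad f^0\le(1+\theta)f+o(\Lambda).\tag{9}$$

**Upper bound.** Use a blacklist attaining $\Theta$. Its survivors avoid $\mathcal L$. Lemma 4 and (8) give $f^0\le(1+o(1))\Theta\Lambda+O(\log T)$. For $T\ge1/h$ we have $\log T=o(\Lambda)$. By (9),

$$f\le(1+\theta+o(1))\Theta\Lambda.$$

**Lower bound.** Call a step *exceptional* if some sensor of $\mathcal L$ survives. In any other step, at most $\beta-|\mathcal L|$ sensors outside $\mathcal L$ are removed.

Suppose at most $\theta T$ steps are exceptional. Discard the readings from $\mathcal L$, and apply (7) to the surrogate with $T'\ge(1-\theta)T$. By (9),

$$f\ge\Big(\frac{1-\theta}{1+\theta}-o(1)\Big)\Theta\Lambda .$$

Otherwise, some $i\in\mathcal L$ survives at least $\theta T/|\mathcal L|$ times. Consider this sensor alone, with the surrogate of order $r_i$ and the nonzero gain $C_iA^{r_i-1}E$. By Lemma 2 and the order-$r_i$ version of (8), its surrogate payoff is $\Omega(\theta Th^{1-1/(2r_i)})$. The order-$r_i$ version of (9) gives the same order for its true payoff. Since $r_i<r$, this exceeds $\Theta\Lambda$ for small $h$.

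Letting $\theta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Let $\Phi=e^{hA}=I+O(h)$. The sampled process noise has covariance $W_h=h(I+O(h))$.

**Upper bound.** At a given step, write $P=\Sigma_{t|t-1}$, $M=M(\mathcal R_t)$ and $P_+=\Sigma_{t|t}=(P^{-1}+M)^{-1}$. Put $a=\operatorname{tr}P$ and $q=\operatorname{tr}P^2$, so that $q\le a^2\le nq$.

By Lemma 1, some $N$ satisfies $\operatorname{tr}N^{-1/2}\le\Gamma$ and $\langle P^3,M\rangle\ge\langle P^3,N\rangle$. In an eigenbasis of $N$, Jensen's inequality gives $(P_{jj})^3\le(P^3)_{jj}$. Hölder's inequality then gives

$$a\le\langle P^3,N\rangle^{1/3}\big(\operatorname{tr}N^{-1/2}\big)^{2/3}.$$

Hence $\langle P^3,M\rangle\ge a^3/\Gamma^2$.

Let $\mu=\|M(\mathcal V)\|$. The update formula gives $P-P_+\succeq PMP/(1+\mu a)$ and $P+P_+\succeq2P/(1+\mu a)$. Therefore

$$q-\operatorname{tr}P_+^2=\langle P-P_+,P+P_+\rangle\ge\frac{2g(a)}{\Gamma^2},\qquad g(a)=\frac{a^3}{(1+\mu a)^2}.$$

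The function $g$ is convex, since $g''(a)=6a/(1+\mu a)^4$.

The next prediction covariance is $\Phi P_+\Phi^\top+W_h$. Its value of $q$ satisfies $q'\le(1+O(h))\operatorname{tr}[(P_++hI)^2]$. Thus

$$q'-q\le-\frac{2g(a)}{\Gamma^2}+2ha+O(ha^2+h^2).\tag{10}$$

Let $q_0\ge1$ bound the initial value of $q$ for all small $h$. If $q\in[q_0,2q_0]$, the right side of (10) is negative for small $h$. If $q<q_0$, it is at most $O(h)$. So $q\le2q_0$ at all times, and $a=O(1)$.

It follows that $a^3=O(g(a))$. Also $ha^2\le\sqrt h\,(a^3+ha)$. Let $\bar a$ be the $\limsup$ of the time averages of $a$. Averaging (10) and using convexity of $g$ gives

$$\frac{\bar a^3}{\Gamma^2(1+\mu\bar a)^2}\le\big(1+O(\sqrt h)\big)h\bar a+O(h^2).$$

Since $\bar a=O(1)$, this first yields $\bar a=O(\sqrt h)$, and then $\bar a\le(1+O(\sqrt h))\Gamma\sqrt h$. Finally, $\operatorname{tr}P_+\le a$.

**Lower bound.** We average information matrices, as in [9]. The matrices $Y_t=\Sigma_{t|t}^{-1}$ satisfy

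$$Y_t=M(\mathcal R_t)+\mathcal G(Y_{t-1}),\qquad \mathcal G(Y)=(\Phi Y^{-1}\Phi^\top+W_h)^{-1}.$$

They are bounded in $t$, since $\mathcal G\preceq W_h^{-1}$. The map $\mathcal G$ is concave, because

$$z^\top\mathcal G(Y)z=\min_u\big[u^\top Yu+(z-\Phi u)^\top W_h^{-1}(z-\Phi u)\big].$$

Let $J$ be the $\liminf$ of the average cost. We may assume $J\le\Gamma\sqrt h$. Pass to a subsequence attaining $J$ along which the averages of $Y_t$ and $M(\mathcal R_t)$ converge, to $\bar Y$ and $\bar M$.

By Jensen's inequality, $P=\bar Y^{-1}$ exists, $\operatorname{tr}P\le J$, and $\bar Y\preceq\bar M+\mathcal G(\bar Y)$. Since $\|P\|=O(\sqrt h)$,

$$\Phi P\Phi^\top+W_h\succeq P+h'I,\qquad h'=(1-O(\sqrt h))h.$$

Hence

$$\bar M\succeq P^{-1}-(P+h'I)^{-1}\succeq h'(P+h'I)^{-2}.$$

The blacklist forces $\operatorname{tr}\bar M^{-1/2}\ge\Gamma$. Therefore

$$J\ge\operatorname{tr}P\ge\Gamma\sqrt{h'}-nh'=(1-O(\sqrt h))\Gamma\sqrt h.\qquad∎$$

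## Appendix F: Proof of Proposition 2

(a) Given sets $U_1,\dots,U_p\subseteq\{1,\dots,n\}$, take $S=I$ and $M_i=s\operatorname{diag}(\mathbf 1_{U_i})$. The steps decouple. A step whose sensors cover $k$ points earns between $k\log(1+s)$ and $k\log(1+sp)$. Let $s$ be a large fixed power of $p$. A fixed ratio above $1-1/e$ would then give such a ratio for maximum coverage, which is NP-hard [4].

(b) Let $\zeta_t$ have $n$ independent coordinates. Each has spectrum $s$ on $|\omega|\le\pi b$ and $0$ elsewhere, where $b<1/n$. Let $x_t=\Pi^t\zeta_t$, with $\Pi$ the cyclic shift. This process is stationary. Its spectrum is $s$ times a rank-one Fourier projection on each of $n$ disjoint bands.

Let sensor $i$ read coordinate $i$, with $\alpha=n$ and $\beta=n-1$. Then $v=nb\log(1+s/n)$ and $d\le nb$. The attacker can always leave the sensor that currently reads the first coordinate of $\zeta$. This gives the rate $b\log(1+s)$. Let $s\to\infty$ and $b\to0$.

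(c) Given a graph and an integer $k\ge2$, use one coordinate per vertex and one sensor per edge. Each sensor reads its two endpoints. Let $S=sI$ on $|\omega|\le\pi b$ and $0$ elsewhere, with $s=k^{2k}$. Take $\alpha=p$ and $\alpha-\beta=\binom k2$.

If the graph has a $k$-clique, then

$$v\le bk\log(1+sk)\le b\big(k+\tfrac12\big)\log(1+s).$$

Otherwise, any $\binom k2$ edges touch at least $k+1$ vertices, so $v\ge b(k+1)\log(1+s)$. Thus $v$ decides the clique problem for every $b>0$, while $d\le nb$. ∎
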